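# Sparse Active Regression with Two Batches of Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study active $\ell_p$ regression for $1\le p\le2$. A design matrix with $d$ columns is known, the labels are arbitrary and must be queried, and the goal is a $k$-sparse vector whose loss is within a factor $1+\epsilon$ of the best such vector. Existing methods use $\tilde O(d/\epsilon^2)$ labels whatever the value of $k$. We show that for $k\le d/2$ the label complexity is
$$\Theta\!\left(\frac{k\ln(ed/k)}{\epsilon^2}\right)+\tilde\Theta\!\left(\frac d{\epsilon^p}\right).$$
Two batches of queries attain this bound, while a single batch needs $\Omega(d/\epsilon^2)$ labels even when $k=1$. The upper bound extends to every closed constraint set, with its doubling dimension in the first term.

## 1 Introduction

Active regression asks how many labels must be read to fit a linear model almost optimally, with no assumption on the labels. The unconstrained problem is well understood. Up to logarithms, the answer is $d/\epsilon^2$ for the absolute loss (Chen and Dereziński, 2021; Parulekar et al., 2021) and $d/\epsilon$ for $1<p\le2$ (Chen and Price, 2019; Musco et al., 2022). In each case one batch of queries is enough.

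Much less is known about sparse models. A linear sketch for $k$-sparse regression needs only about $k\ln(ed/k)/\epsilon^2$ rows (Mai et al., 2023), but it reads every label. With label queries, the identity matrix shows that $\Omega(d)$ are needed even for $k=1$, and the known upper bound $\tilde O(d/\epsilon^2)$ makes no use of sparsity. To our knowledge, it has been open whether sparsity saves any labels, and whether adaptive queries help. We settle both questions.

We make four *contributions*. (a) We give a two-batch algorithm that uses $O(D/\epsilon^2)+\tilde O(d/\epsilon^p)$ labels for any constraint set of doubling dimension $D$. (b) As its main step, we learn one sampling distribution that controls the variance of exponentially many estimates at different scales. (c) We prove lower bounds for sparse regression that match the first term up to a constant and the second up to logarithms. So for every $p<2$, the leading term as $\epsilon\to0$ depends on $d$ only logarithmically, and this fails at $p=2$. (d) We show that no one-batch algorithm achieves this saving.

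## 2 Setting

We are given $X\in\mathbb R^{n\times d}$, an exponent $p\in[1,2]$, and a nonempty set $\mathcal C\subseteq\mathbb R^d$ such that $\mathcal F=\{Xw:w\in\mathcal C\}$ is closed. The label vector $y\in\mathbb R^n$ is fixed and hidden, and a query reveals one entry. Let
$$L(w)=\sum_{i=1}^n|(Xw)_i-y_i|^p,\qquad \mathrm{OPT}=\min_{w\in\mathcal C}L(w).$$
For $\epsilon\in(0,1)$, an algorithm *succeeds* if for every $y$ it returns, with probability at least $0.9$, some $\hat w\in\mathcal C$ with $L(\hat w)\le(1+\epsilon)\mathrm{OPT}$. A *batch* is a set of queries chosen before any of their answers is seen. The letters $C,c$ denote positive constants that depend only on $p$ and may change from line to line.

Let $D\ge1$ bound the doubling dimension of $\mathcal F$, in the sense that every bounded subset of $\mathcal F$ splits into at most $e^D$ parts of at most half its $\ell_p$ diameter. A ball in a $k$-dimensional normed space is covered by $9^k$ balls of a quarter of its radius. Hence $D=3d$ is always valid, and $D=k\ln(9ed/k)$ is valid when $\mathcal C$ is the set of $k$-sparse vectors.

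We use a standard change of density. Delete the zero rows of $X$, which only add a nonnegative constant to $L$. By the theorem of Lewis (1978), there is a probability vector $\mu$ of full support with the following property. After row $i$ of $X$ and $y_i$ are multiplied by $\mu_i^{-1/p}$, the column space $V$ has an $L_2(\mu)$-orthonormal basis $(\chi_l)$ with $\sum_l\chi_l(i)^2=\dim V\le d$ for every $i$.

For the upper bounds we work with these rescaled data and write $\|f\|_r=(\mathbb E_\mu|f|^r)^{1/r}$. Then $L(w)=\|Xw-y\|_p^p$. For $f\in V$ we have $\|f\|_\infty^2\le d\|f\|_2^2\le d\|f\|_\infty^{2-p}\|f\|_p^p$, and therefore
$$\|f\|_\infty\le d^{1/p}\|f\|_p.\tag{1}$$
A *density* is a function $q\ge0$ with $\mathbb E_\mu q=1$. Sampling from $q$ picks row $i$ with probability $q(i)\mu_i$.

## 3 Problem Formulation and Approach

Suppose $f_0\in\mathcal F$ is a constant-factor solution, with residual $z=y-f_0$. Define $g(a,u)=|a-u|^p-|a|^p-|u|^p$. The loss of a candidate $f_0+f$ is
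$$\|z-f\|_p^p=\underbrace{\|z\|_p^p}_{(A)}+\underbrace{\|f\|_p^p}_{(B)}+\underbrace{\mathbb E_\mu\,g(z,f)}_{(C)}.\tag{2}$$
Term $(A)$ is common to all candidates, and $(B)$ can be computed without labels. Only $(C)$ must be estimated. Appendix A.1 shows that for all real $a,u,u'$, with the convention $0^0=1$,
$$|g(a,u)-g(a,u')|\le4|u-u'|\,|a|^{p-1},\tag{3}$$
$$|g(a,u)-g(a,u')|^2\le16|u-u'|^p|a|^p.\tag{4}$$

Suppose we compare $(C)$ for $f$ and $f'$ using one importance-weighted draw from $q$. By (4), the second moment is at most
$$16\,\mathbb E_\mu\!\left[|f-f'|^p\,|z|^p/q\right].$$
The density $q\propto|z|^p$ makes this $16\|f-f'\|_p^p\|z\|_p^p$ for all pairs at once, but it requires every label. Lewis weight sampling is the choice $q\equiv1$, and it can be worse by a factor $d$.

The density $q\propto|f-f'|^p$ attains the ideal bound without labels, though only for one pair. Likewise, a mixture of these densities attains it on average over the pairs in the mixture. We run multiplicative weights on the first batch to find a mixture that serves every pair we need.

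The first batch can miss residuals that are very large and very rare. We therefore clip the estimates and bound the bias by (3). This step produces the term $d/\epsilon^p$, which turns out to be necessary.

## 4 Related Work

Nearest to this paper are the analyses of Lewis weight sampling by Chen and Dereziński (2021), Parulekar et al. (2021) and Musco et al. (2022). Like them, we estimate losses up to a common shift, so that unseen outliers do no harm. Their queries depend only on $X$, so by Theorem 6.4 they cannot go below $d/\epsilon^2$ here. Gajjar et al. (2026) study constrained active least squares and prove an $\Omega(d/\epsilon^2)$ lower bound. Theorem 6.4 shows that at $p=2$ this bound already holds for $1$-sparse vectors.

Dasgupta et al. (2009) compute a constant-factor solution and then sample according to its residuals, which requires reading all of $y$. We use their argument for the first stage. Planning a second sample from a first goes back to Neyman (1938). For binary classification, Hanneke (2025) removed the disagreement coefficient from the leading term of the label complexity. Our result has a similar shape, but concerns unbounded losses and relative error.

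Our proof uses several known techniques. Beygelzimer et al. (2009) and Pydi and Lokhande (2019) set query probabilities from label-free bounds on the loss and then apply a concentration inequality to the reweighted sum. Algorithm 2 is a product update with one learning rate per expert, as in Gaillard et al. (2014). The entropy estimate in Lemma 5.1 follows Bourgain et al. (1989). Chaining in two metrics is treated by Talagrand (2021), and Bartl and Mendelson (2025) estimate each increment of a chain by a separate robust estimator.

## 5 Algorithm

Fix a sample size $m\ge\max(d,8)$ and let $C_0$ be a sufficiently large absolute constant. Put
$$s=\ln m,\qquad J=\lceil\log_2m\rceil,\qquad\Delta=(C_0ds/m)^{1/p},$$
and for $0\le j\le J$ put
$$\lambda_j=2^j/m,\qquad r_j=4\cdot2^{-2^j/D},\qquad t_j=\Delta\lambda_j^{-1/p},\qquad b_j=12e\Delta/\lambda_j.$$

**Lemma 5.1.** *Let $f_0\in\mathcal F$ and $F=\{f\in\mathcal F-f_0:\|f\|_p\le1\}$. There are maps $\pi_0,\dots,\pi_J:F\to F$ with $\pi_0\equiv0$ and $|\pi_j(F)|\le\exp(2^{j+1})$ such that, for all $f\in F$,*
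$$\|f-\pi_jf\|_p\le r_j,\qquad\|f-\pi_jf\|_s\le t_j.$$

*Proof.* Deferred to Appendix A.2. ∎

For $f\in F$ and $1\le j\le J$, call the triple $\ell_j(f)=(j,\pi_jf,\pi_{j-1}f)$ a *link* of level $j$. There are at most $\exp(3\cdot2^j)$ links of level $j$. For a link $\ell=(j,u,u')$, define
$$\lambda_\ell=\lambda_j,\qquad a_\ell=16|u-u'|^p+b_j^2\lambda_j,\qquad\phi_\ell=g(z,u)-g(z,u').$$
Let $\bar a_\ell=\mathbb E_\mu a_\ell$, and let $h_\ell$ be $\phi_\ell$ clipped to $[-b_j,b_j]$. The function $a_\ell$ is known on every row, whereas $h_\ell(i)$ is known once $y_i$ has been queried.

**Algorithm 1: Two-batch active regression**

1. *First batch.* Draw independent samples $S_1,S_2,S_3$, each of $m$ i.i.d. rows from $\mu$, and query them.
2. Let $f_0$ minimize $\sum_{i\in S_1}|y_i-f_i|^p$ over $f\in\mathcal F$, choosing arbitrarily if there is no minimizer. Write $z=y-f_0$.
3. Let $R=4\big(\frac1m\sum_{i\in S_2}|z_i|^p\big)^{1/p}$. If $R=0$, set $\hat f=0$ and go to step 7. Otherwise divide $X$, $y$, $f_0$ and $z$ by $R$, so that $R=1$.
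4. Build the links and run Algorithm 2 on $S_3$ with $K=401$, obtaining a density $q$.
5. *Second batch.* Draw and query a sample $S_4$ of $m$ i.i.d. rows from $q$. Set $\hat h_\ell=\frac1m\sum_{i\in S_4}h_\ell(i)/q(i)$.
6. Let $\hat f\in F$ minimize $\hat L(f)=\|\pi_Jf\|_p^p+\sum_{j=1}^J\hat h_{\ell_j(f)}$, which takes finitely many values.
7. Return $\hat w\in\mathcal C$ with $X\hat w=f_0+\hat f$.

**Algorithm 2: Learning the density from rows $i_1,\dots,i_m$**

1. Set $W_{\ell,0}=e^{-4m\lambda_\ell}$ for every $\ell$.
2. For $t=1,\dots,m$, set
$$q_t=\frac12+\frac12\cdot\frac{\sum_\ell W_{\ell,t-1}\lambda_\ell\,a_\ell/\bar a_\ell}{\sum_\ell W_{\ell,t-1}\lambda_\ell},\qquad G_{\ell,t}=\frac{\lambda_\ell\,h_\ell(i_t)^2}{8K\bar a_\ell\,q_t(i_t)},$$
$$W_{\ell,t}=W_{\ell,t-1}\left(1+G_{\ell,t}-\lambda_\ell/4\right).$$
3. Return $q=\frac1m\sum_tq_t$.

## 6 Analysis

We first state the guarantee for Algorithm 2, which does not depend on the regression setting.

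**Theorem 6.1.** *Let $\ell$ range over a finite set, with $\lambda_\ell\in[2/m,2]$ and $\sum_\ell e^{-4m\lambda_\ell}\le1$. Let $a_\ell\ge0$ have mean $\bar a_\ell>0$, and let $K\ge1$. Suppose there is a function $\omega\ge0$, unknown to the algorithm, with $\mathbb E_\mu\omega\le K$ and*
$$h_\ell^2\le a_\ell\,\omega,\qquad\lambda_\ell h_\ell^2\le\bar a_\ell$$
*on every row and for every $\ell$. If $i_1,\dots,i_m$ are i.i.d. from $\mu$, then Algorithm 2 returns a density $q\ge1/2$ such that, with probability at least $0.99$,*
$$\mathbb E_\mu[h_\ell^2/q]\le352K\bar a_\ell\quad\text{for all }\ell.$$

*Proof.* Deferred to Appendix A.3. ∎

Up to a constant, this is the bound that the unavailable density $q\propto\omega$ would give. It leads to our upper bound.

**Theorem 6.2.** *If $m\ge Cd\ln^3(2d)$, then with probability at least $0.9$ Algorithm 1 satisfies*
$$L(\hat w)\le\left(1+C\sqrt{\frac Dm}+C\ln m\left(\frac{d\ln m}m\right)^{1/p}\right)\mathrm{OPT}.$$
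*In particular, it succeeds with two batches and*
$$O\!\left(\frac D{\epsilon^2}+\frac{d\ln^3(2d/\epsilon)}{\epsilon^p}\right)\text{ labels.}$$

*Proof.* Deferred to Appendix A.4. ∎

**Remark 6.3.** With $q\equiv1$ in step 4, all queries fit in one batch, and $O(d\ln^3(2d/\epsilon)/\epsilon^2)$ labels suffice. This recovers the known rate, and is verified at the end of Appendix A.4.

The next theorem shows that both terms, and the second batch, are necessary.

**Theorem 6.4.** *Let $1\le k\le d/2$ and $\epsilon\le1/200$, and let $\mathcal C$ be the set of $k$-sparse vectors. Suppose an algorithm makes at most $m$ queries and succeeds on every design with $d$ columns. Then, however many batches it uses,*
$$m\ge c\left(\frac{k\ln(ed/k)}{\epsilon^2}+\frac d{\epsilon^p}\right).$$
*If it uses one batch, then $m\ge cd/\epsilon^2$. For $p=1$, both bounds hold even if the output may be any vector in $\mathbb R^d$.*

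*Proof.* Deferred to Appendix A.5. ∎

**Example 6.5.** For sparse least absolute deviation regression, the label complexity is $\Theta(k\ln(ed/k)/\epsilon^2)+\tilde\Theta(d/\epsilon)$. With $k$ constant and $\epsilon=1/d$, two batches need $\tilde\Theta(d^2)$ labels and one batch needs $\tilde\Theta(d^3)$.

**Remark 6.6.** For $p<2$, the upper and lower bounds agree up to a constant factor once $\epsilon^{2-p}\ln^3(2d/\epsilon)\le k\ln(ed/k)/d$. In that range the label complexity is $\Theta(k\ln(ed/k)/\epsilon^2)$. For $p=2$ it is $\tilde\Theta(d/\epsilon^2)$ for every $k\le d/2$.

## 7 Conclusion

We determined the label complexity of sparse active $\ell_p$ regression for $1\le p\le2$, up to logarithmic factors in the term $d/\epsilon^p$. In this range, sparsity gives a polynomial saving exactly when $p<2$, and two batches are necessary and sufficient to obtain it.

Our bounds count labels only: the algorithm enumerates nets and does not run in polynomial time. We leave open the remaining logarithms, the case $p>2$, and the optimal rate for $1<p<2$ when the output may be dense.

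## A Proofs

Besides Lewis's theorem, we use three known results. For a sample $S$ of $m$ rows, write $\|f\|_S=(\frac1m\sum_{i\in S}|f_i|^p)^{1/p}$.

- **Lewis weight sampling** (Cohen and Peng, 2015). If $S$ consists of $m\ge Cd\ln^3(2d)$ i.i.d. rows from $\mu$, then with probability at least $0.99$, $\|f\|_S\ge\frac12\|f\|_p$ for all $f\in V$.
- **Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). Let $\Gamma$ be a standard Gaussian vector in a Euclidean space, and let $\|\cdot\|$ be any norm on that space. The Euclidean unit ball is covered by at most $\exp(C_1(\mathbb E\|\Gamma\|/\eta)^2)$ balls of $\|\cdot\|$-radius $\eta$, where $C_1$ is absolute.
- **Bernstein's inequality.** Take $m$ i.i.d. copies of a variable $Z$ with $|Z|\le B$ and $\mathbb EZ^2\le v$. With probability at least $1-2e^{-x}$, their average is within $\sqrt{2vx/m}+2Bx/m$ of $\mathbb EZ$.

### A.1 Proof of (3) and (4)

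The function $|x|^p$ is absolutely continuous, with derivative $\psi(x)=p\,\mathrm{sign}(x)|x|^{p-1}$. Treating equal and opposite signs separately gives $|\psi(x)-\psi(x')|\le4|x-x'|^{p-1}$. Now
$$g(a,u)-g(a,u')=\int_{u'}^u[\psi(x-a)-\psi(x)]\,dx=\int_0^a[\psi(u'-x)-\psi(u-x)]\,dx.$$
The first integral gives (3). The second gives the bound $4|a||u-u'|^{p-1}$. The product of the two bounds is (4). ∎

### A.2 Proof of Lemma 5.1

The set $F$ has $L_p$ diameter at most $2$. Applying the definition of $D$ a total of $\lfloor2^j/D\rfloor$ times gives a partition $\mathcal A_j$ of $F$ into at most $\exp(2^j)$ parts of $L_p$ diameter at most $r_j$.

We next construct partitions $\mathcal B_j$ into at most $\exp(2^j)$ parts of $L_s$ diameter at most $t_j$. Note that $t_j^p=C_0ds2^{-j}$. By (1), we can take $\mathcal B_0=\{F\}$ if $C_0\ge2$.

Let $P$ be a part of $\mathcal B_{j-1}$ and put $t=t_{j-1}$. Let $v\ne0$ be a difference of two members of $P$, and put $\tau=\|v\|_s\le t$. By (1), $\tau^p\le4d\le4e^s$. Since $s\ge2$, splitting according to whether $|v|\le e\tau$ gives
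$$v^2\le(e\tau)^{2-p}|v|^p+(e\tau)^{2-s}|v|^s.$$
Taking expectations,
$$\|v\|_2^2\le4e\,\tau^{2-p}+e^{2-s}\tau^2\le41\,t^{2-p}.$$
So $P$ lies in an $L_2$ ball of $V$ with squared radius $41t^{2-p}$.

Each coordinate of a standard Gaussian vector $\Gamma$ in $V$ has variance $\sum_l\chi_l(i)^2\le d$. Hence $\mathbb E\|\Gamma\|_s\le\sqrt{ds}$. By the dual Sudakov inequality, the number of $L_s$ balls of radius $t/4$ needed to cover $P$ is at most
$$\exp(656\,C_1ds\,t^{-p})\le\exp(2^{j-1}),$$
provided $C_0\ge656C_1$. These balls have diameter $t/2\le t_j$. Subdividing every part in this way gives $\mathcal B_j$.

For $j\ge1$, let $\pi_j$ send each part of the common refinement of $\mathcal A_j$ and $\mathcal B_j$ to one of its members. For $j=0$, the map $\pi_0\equiv0$ satisfies both bounds by (1). ∎

### A.3 Proof of Theorem 6.1

Each $q_t$ is a density with $q_t\ge1/2$, determined by $i_1,\dots,i_{t-1}$. The hypotheses give $0\le G_{\ell,t}\le1$ and $\lambda_\ell/4\le1/2$, so the weights remain positive.

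By $h_\ell^2\le a_\ell\omega$ and the definition of $q_t$,
$$\sum_\ell W_{\ell,t-1}G_{\ell,t}\le\frac{\omega(i_t)}{8Kq_t(i_t)}\sum_\ell W_{\ell,t-1}\lambda_\ell\frac{a_\ell(i_t)}{\bar a_\ell}\le\frac{\omega(i_t)}K\sum_\ell W_{\ell,t-1}\frac{\lambda_\ell}4.$$
Since $\mathbb E_\mu\omega\le K$, the total weight $\sum_\ell W_{\ell,t}$ is a supermartingale, and its initial value is at most $1$. By Markov's inequality, with probability at least $0.995$ we have $W_{\ell,m}\le200$ for every $\ell$.

For $G\in[0,1]$ and $\lambda\in[0,2]$,
$$1+G-\lambda/4\ge(1+G)(1-\lambda/4)\ge e^{G/2-\lambda/2}.$$
Also $\ln200\le3m\lambda_\ell$. So on the event above,
$$\sum_tG_{\ell,t}\le2\left(\ln200+4m\lambda_\ell+m\lambda_\ell/2\right)\le15m\lambda_\ell.\tag{5}$$

Let $\bar G_{\ell,t}=\frac{\lambda_\ell}{8K\bar a_\ell}\mathbb E_\mu[h_\ell^2/q_t]$ be the conditional mean of $G_{\ell,t}$ given the past. Since $e^{-G}\le1-G/2$ on $[0,1]$, the variable
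$$\sum_\ell e^{-4m\lambda_\ell}\exp\Big(\sum_t\big(\bar G_{\ell,t}/2-G_{\ell,t}\big)\Big)$$
has mean at most $1$. It is therefore at most $200$ with probability at least $0.995$. Together with (5), this gives $\sum_t\bar G_{\ell,t}\le2(15+4+3)m\lambda_\ell=44m\lambda_\ell$ for every $\ell$. By convexity of $x\mapsto1/x$,
$$\mathbb E_\mu[h_\ell^2/q]\le\frac1m\sum_t\mathbb E_\mu[h_\ell^2/q_t]\le352K\bar a_\ell.\qquad∎$$

### A.4 Proof of Theorem 6.2

**Step 1: the initial solution.** Fix an optimal $f_{\rm opt}\in\mathcal F$. With probability at least $0.98$, the Lewis weight sampling bound holds for $S_1$ and, by Markov's inequality, $\|y-f_{\rm opt}\|_{S_1}^p\le100\,\mathrm{OPT}$. On this event the minimizer $f_0$ exists, since $\|\cdot\|_{S_1}$ is a norm on $V$. Put $f^*=f_{\rm opt}-f_0$. Then
$$\|f^*\|_p\le2\|f^*\|_{S_1}\le4\|y-f_{\rm opt}\|_{S_1}\le400\,\mathrm{OPT}^{1/p},\qquad\|z\|_p\le401\,\mathrm{OPT}^{1/p}.\tag{6}$$
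Condition on such an $S_1$.

**Step 2: the scale.** We claim that there is a set $O$ of rows, determined by $z$, with $\mu(O)\le400/m$ and the following property. Writing $\bar z=z\mathbf 1_{O^c}$, with probability at least $0.98$,
$$\tfrac12\|\bar z\|_p^p\le\|z\|_{S_2}^p\le100\|z\|_p^p.\tag{7}$$
The upper bound fails with probability at most $0.01$, by Markov's inequality. If $\mu(z\ne0)\le400/m$, take $O=\{z\ne0\}$, and the lower bound is trivial.

Otherwise, by continuity, choose $\tau>0$ so that $U=\min(|z|^p/\tau,1)$ has mean $400/m$. Take $O=\{|z|^p>\tau\}$, so that $\mu(O)\le400/m$. The sum of $U$ over $S_2$ has mean $400$ and variance at most $400$. By Chebyshev's inequality, it is at least $200$ with probability at least $0.99$. In that case
$$\|z\|_{S_2}^p\ge200\tau/m=\tfrac12\tau\,\mathbb E_\mu U\ge\tfrac12\|\bar z\|_p^p.$$
This proves the claim. Condition on an $S_2$ satisfying (7). Then
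$$2\|\bar z\|_p\le R\le C\,\mathrm{OPT}^{1/p}.\tag{8}$$

**Step 3: removing the outliers.** Let $\bar L(f)=\|\bar z-f\|_p^p$. For $f\in V$,
$$\|z-f\|_p^p=\bar L(f)+\|z\mathbf 1_O\|_p^p+\mathbb E_\mu[g(z,f)\mathbf 1_O].$$
By (3) with $u'=0$, Hölder's inequality and (1), the last term has absolute value at most
$$4\|f\mathbf 1_O\|_p\|z\|_p^{p-1}\le4(400d/m)^{1/p}\|f\|_p\|z\|_p^{p-1}.$$
Apply this to $\hat f$ and $f^*$, using $\|\hat f\|_p\le R$, (6) and (8). We obtain
$$L(\hat w)-\mathrm{OPT}\le\bar L(\hat f)-\bar L(f^*)+C(d/m)^{1/p}\mathrm{OPT}.\tag{9}$$

If $R=0$, then $\bar z=0$ and $\bar L(\hat f)=0$, so (9) finishes the proof. Otherwise we work in the units where $R=1$. By (8), $\|\bar z\|_p\le1/2$ and $1\le C\,\mathrm{OPT}$. Every $f$ with $\|f\|_p>1$ has $\bar L(f)>\bar L(0)$, and $0\in F$. Hence
$$\inf_F\bar L\le\bar L(f^*).\tag{10}$$

**Step 4: the bias of clipping.** Fix a link $\ell=(j,u,u')$ and let $\delta=u-u'$. By Lemma 5.1, $\|\delta\|_p\le2r_{j-1}$ and $\|\delta\|_s\le3t_j$.

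Let $B=\{|\phi_\ell|>b_j\}\setminus O$. Since $b_j=4\cdot3et_j\cdot\lambda_j^{-(p-1)/p}$, inequality (3) shows that
$$B\subseteq\{|\delta|>3et_j\}\cup\{|\bar z|^p>1/\lambda_j\}.$$
By Markov's inequality, $\mu(B)\le e^{-s}+\lambda_j\le2\lambda_j$. Now apply (3) and then Hölder's inequality twice, noting that $(2\lambda_j)^{-1/s}\le m^{1/s}=e$:
$$\mathbb E_\mu[|\phi_\ell|\mathbf 1_B]\le4\|\delta\mathbf 1_B\|_p\|\bar z\|_p^{p-1}\le12t_j(2\lambda_j)^{1/p-1/s}\le24e\Delta.$$
Moreover $b_j\mu(O)\le400b_j/m\le C\Delta$. Since $|h_\ell-\phi_\ell\mathbf 1_{O^c}|\le|\phi_\ell|\mathbf 1_B+b_j\mathbf 1_O$ and $g(0,\cdot)=0$, we get
$$\big|\mathbb E_\mu h_\ell-\mathbb E_\mu[g(\bar z,u)-g(\bar z,u')]\big|\le C\Delta.\tag{11}$$

**Step 5: the sampling error.** We check the hypotheses of Theorem 6.1 with $\omega=|\bar z|^p+m\mathbf 1_O$, whose mean is at most $401$.

- Outside $O$, (4) gives $h_\ell^2\le16|\delta|^p|\bar z|^p\le a_\ell\omega$.
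- On $O$, we have $h_\ell^2\le b_j^2\le b_j^2\lambda_jm\le a_\ell\omega$.
- Everywhere, $\lambda_jh_\ell^2\le\lambda_jb_j^2\le\bar a_\ell$.
- We have $\lambda_\ell\in[2/m,2]$ and $\sum_\ell e^{-4m\lambda_\ell}\le\sum_{j\ge1}e^{-2^j}\le1$.

So with probability at least $0.99$ over $S_3$, every link of every level $j$ satisfies
$$\mathbb E_\mu[h_\ell^2/q]\le C\big(r_{j-1}^p+b_j^2\lambda_j\big).\tag{12}$$

Condition on this event. For a row drawn from $q$, the variable $h_\ell/q$ has mean $\mathbb E_\mu h_\ell$, absolute value at most $2b_j$, and second moment bounded by (12). Apply Bernstein's inequality with $x=6\cdot2^j$ to each link of level $j$. The total failure probability is at most $\sum_{j\ge1}2e^{-3\cdot2^j}<0.01$. Since $b_j\lambda_j=12e\Delta$, outside this failure event every link satisfies
$$|\hat h_\ell-\mathbb E_\mu h_\ell|\le C\big(r_{j-1}^{p/2}\sqrt{\lambda_j}+\Delta\big).\tag{13}$$

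**Step 6: summing along the chain.** We have
$$\sum_{j=1}^Jr_{j-1}^{p/2}\sqrt{\lambda_j}\le\frac4{\sqrt m}\sum_{j\ge1}2^{j/2}\,2^{-2^{j-2}/D}\le C\sqrt{D/m}.$$
Indeed, the terms with $2^j\le D$ are dominated by a geometric series of sum $O(\sqrt D)$. The remaining terms sum to at most $\sqrt D\sum_{i\ge0}2^{(i+1)/2}2^{-2^{i-2}}$.

Along the links of any $f\in F$, the differences $g(\bar z,u)-g(\bar z,u')$ telescope to $g(\bar z,\pi_Jf)$. Also, since $\lambda_J\ge1$,
$$|\bar L(f)-\bar L(\pi_Jf)|\le p(3/2)^{p-1}\|f-\pi_Jf\|_p\le3t_J\le3\Delta.$$
Combining (2) for $\bar z$ with (11) and (13) gives
$$\sup_{f\in F}\big|\hat L(f)+\|\bar z\|_p^p-\bar L(f)\big|\le C\big(\sqrt{D/m}+J\Delta\big).$$
Thus $\bar L(\hat f)-\inf_F\bar L$ is at most twice the right side. With (9), (10) and $1\le C\,\mathrm{OPT}$, this proves the stated inequality. The failure probabilities sum to at most $0.06$.

The relative error is at most $\epsilon$ once $m\ge CD/\epsilon^2$ and $m/\ln^3m\ge Cd/\epsilon^p$. The algorithm makes at most $4m$ queries, which gives the label bound. ∎

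*Verification of Remark 6.3.* Take $q\equiv1$. The set $O\cup\{|\delta|>3et_j\}$ has measure at most $401/m$, and outside it $h_\ell^2\le Ct_j^p|\bar z|^p$ by (4). So (12) holds with $t_j^p$ in place of $r_{j-1}^p$, and the right side of (13) becomes $C(\Delta^{p/2}+\Delta)$. For $\Delta\le1$, Step 6 then gives relative error $CJ\Delta^{p/2}\le C\sqrt{d\ln^3m/m}$. ∎

### A.5 Proof of Theorem 6.4

Here $X$ and $y$ are not rescaled. It suffices to prove each of the three bounds separately.

**The bound $cd/\epsilon^p$.** Put
$$d'=d-k+1,\qquad N=\lfloor(4\epsilon)^{-p}\rfloor,\qquad\eta=N^{-1/p}\ge4\epsilon,\qquad A=4/\eta.$$
Note that $d'\ge\max(2,d/2)$. The design has $d'$ main columns and $k-1$ extra columns.

- Main column $j$ equals $\eta$ on its own block of $N$ rows.
- One anchor row has entry $A$ in every main column, and label $A$.
- Each extra column has a single entry $1$, on its own row, with label $3$.

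All other entries of $X$ are zero. All block labels are zero, except that one uniformly random block row has label $1$. Let $j^*$ be its block.

Fitting the extra rows exactly and putting coefficient $1$ on column $j^*$ shows that
$$\mathrm{OPT}\le(N-1)\eta^p+(1-\eta)^p\le2-\eta-\eta^p.$$
A $(1+\epsilon)$-optimal output therefore has loss less than $2-\eta/2-\eta^p$. Let $\hat j$ be a main column whose coefficient has the largest absolute value. We show that $\hat j=j^*$ for every such output. Suppose instead that $\hat j\ne j^*$.

A $k$-sparse output with loss below $2$ must use all the extra columns. So it has at most one nonzero main coefficient, say $a$ on column $\hat j$. Its loss is at least $1+|a|^p+A^p|1-a|^p$. If $|1-a|\ge1/A$, this is at least $2$. Otherwise $|a|^p\ge(1-\eta/4)^2$, and it is at least $2-\eta/2$. Both cases are contradictions.

Now let $p=1$ and allow any output, with main coefficients $w$. Since $\hat j\ne j^*$, we have $2|w_{j^*}|\le\sum_j|w_j|$. The loss is then at least
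$$1+\Big|1-\sum_jw_j\Big|+\sum_j|w_j|-2\eta|w_{j^*}|\ge1+(1-\eta)\Big(\Big|1-\sum_jw_j\Big|+\sum_j|w_j|\Big)\ge2-\eta,$$
which is again a contradiction.

Fix the algorithm's random bits. Unless it queries the special row, it behaves as it does when all block labels are zero. Hence
$$0.9\le\Pr(\hat j=j^*)\le\frac m{d'N}+\frac1{d'},$$
and $m\ge0.4d'N\ge cd/\epsilon^p$.

**The two bounds of order $1/\epsilon^2$.** Put $\gamma=100\epsilon\le1/2$. Take integers $M\ge2$ and $G\ge k$ with $GM\le d$, and let $A$ and $N$ now be sufficiently large. The design is block diagonal, with $G$ gadgets of $M$ columns each, and any remaining columns are zero. Each gadget has an anchor row with all $M$ entries equal to $A$. For each $x\in\{\pm1\}^M$ it also has $N$ copies of the row $\kappa x$, where $\kappa=(N2^M)^{-1/p}$.

Choose $k$ *active* gadgets uniformly at random. The other gadgets have zero labels. Each active gadget receives an independent uniform index $\theta\in[M]$. Its anchor has label $A$. Its rows of type $x$ have labels $\kappa\xi$, where the $\xi$ are independent signs with mean $\gamma x_\theta$. Let $\bar\xi_x$ be the average of these $N$ signs. For $N$ large, with probability at least $0.99$, we have $|\bar\xi_x-\gamma x_\theta|\le\gamma/100$ for all types in all active gadgets. Assume this event, and assume that the output is $(1+\epsilon)$-optimal.

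*Decoding the indices.* For coefficients $w\in\mathbb R^M$ on an active gadget, let $\Lambda(w)$ be $2^{1-p}$ times the loss on its non-anchor rows. With $x$ uniform and $u=\langle w,x\rangle$,
$$\Lambda(w)=2^{-p}\,\mathbb E_x\big[(1+\bar\xi_x)|1-u|^p+(1-\bar\xi_x)|1+u|^p\big].$$
For a standard basis vector, $\Lambda(\mathbf e_j)=1-\mathbb E_x[\bar\xi_xx_j]$, which is within $\gamma/100$ of $1-\gamma\mathbf 1\{j=\theta\}$. Hence $2^{1-p}\mathrm{OPT}\le k(1-0.99\gamma)$. We now define, from the output, a guess $\hat\theta$ for each active gadget such that
$$\Lambda(w)\ge1-1.02\gamma+0.3\gamma\,\mathbf 1\{\hat\theta\ne\theta\}.\tag{14}$$

First suppose the output is $k$-sparse. Its loss is at most $4k$. If $A^p>4k$, it has a nonzero coefficient in every active gadget, and thus exactly one. So $w=a\mathbf e_j$ with $A^p|1-a|^p\le4k$. For $A$ large, $\Lambda(w)$ is within $\gamma/100$ of $\Lambda(\mathbf e_j)$, and (14) holds with $\hat\theta=j$.

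Next suppose $p=1$ and the output is arbitrary. Let $[u]$ be $u$ clipped to $[-1,1]$, and put $\beta_j=\mathbb E_x[x_j[u]]$. Then
$$\Lambda(w)=\mathbb E_x\big[\max(1,|u|)-\bar\xi_x[u]\big]\ge1-\gamma\beta_\theta-\gamma/100.$$
By Bessel's inequality, $\sum_j\beta_j^2\le1$. Let $\hat\theta$ maximize $\beta_j$. Then $\beta_\theta\le1$ always, and $\beta_\theta\le1/\sqrt2$ when $\hat\theta\ne\theta$. This gives (14).

Let $Z$ be the number of wrong guesses. Summing (14) over the active gadgets gives
$$k(1-1.02\gamma)+0.3\gamma Z\le(1+\epsilon)k(1-0.99\gamma),$$
so $Z\le2k/15$. Our two assumptions hold together with probability at least $0.89$. Guessing arbitrarily whenever the rules above are undefined, we get $\mathbb EZ\le k/4$.

*Counting information.* Let $I$ be the mutual information between the $k$ indices and the answers, conditional on the active set and the algorithm's random bits. Let $H$ be the binary entropy in nats. Independence of the indices, Fano's inequality and concavity give
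$$I\ge k\big(\ln M-H(1/4)-\tfrac14\ln(M-1)\big)\ge\tfrac16k\ln M.$$

Given the past, the answer on a new non-anchor row of an active gadget has entropy at most $\ln2$. If the indices are also given, its entropy is $H((1+\gamma)/2)\ge\ln2-\gamma^2$. All other answers are already determined. By the chain rule, $I\le\gamma^2\,\mathbb ET$, where $T$ is the number of queries to active gadgets. Therefore
$$\mathbb ET\ge\frac{k\ln M}{6\gamma^2}.$$

For a general algorithm, take $G=k$ and $M=\lfloor d/k\rfloor$. Since $T\le m$, we get $m\ge ck\ln(ed/k)/\epsilon^2$.

For a one-batch algorithm, take $M=2$ and $G=\lfloor d/2\rfloor$. The queries are independent of the active set, so $\mathbb ET\le mk/G$. This gives $m\ge cd/\epsilon^2$. ∎
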